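# A Counting Proof of Posterior Consistency and Rates for Bayesian Quantile Regression with the Asymmetric Laplace Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Sriram, Ramamoorthi and Ghosh on posterior consistency and rates of convergence in Bayesian quantile regression with a misspecified asymmetric Laplace likelihood. A deterministic inequality bounds the likelihood ratio everywhere outside a neighborhood of the true parameter in terms of six scalar sums: two score coordinates and four counts of small residuals. Hoeffding's inequality for these sums is the only probability estimate needed. There is no covering, reduction to compact sets or uniform law of large numbers, and proper and improper priors are treated together. The proof dispenses with the moment and Kullback-Leibler assumptions of the original theorems. It also restores the $\sqrt n$ rate that was withdrawn in the 2017 correction.

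**Keywords:** Asymmetric Laplace density, Bayesian quantile regression, Improper priors, Misspecified models, Posterior convergence rate

## 1 Introduction

In quantile regression (Koenker and Bassett 1978), the $\tau^{th}$ quantile of a response $Y_i$ is fitted by a line $\alpha+\beta X_i$ chosen to minimize $\sum_i\rho(Y_i-\alpha-\beta X_i)$, where $0<\tau<1$ and

$$\rho(u)=\max\{\tau u,\ (\tau-1)u\}. \tag{1}$$

The Bayesian version of Yu and Moyeed (2001) adopts the asymmetric Laplace density (ALD) $\tau(1-\tau)e^{-\rho(y-\alpha-\beta X_i)}$ as a working likelihood. Sriram, Ramamoorthi and Ghosh (2013), with corrections in Sriram and Ramamoorthi (2017), showed that the resulting posterior concentrates at the true coefficients even when the data do not follow the ALD. We refer to the corrected paper as SRG. The purpose of this note is to prove its two main theorems by a simpler argument.

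To be precise, let $X_1,X_2,\ldots$ be non-random real numbers and let $Y_1,Y_2,\ldots$ be independent, with joint law $P$. The $Y_i$ need not be identically distributed. Suppose that $\alpha_0+\beta_0X_i$ is a $\tau^{th}$ quantile of $Y_i$, so that the residual $Z_i=Y_i-\alpha_0-\beta_0X_i$ satisfies

$$P(Z_i<0)\le\tau\le P(Z_i\le 0). \tag{2}$$

We use the centered parameter $t=(t_1,t_2)=(\alpha-\alpha_0,\beta-\beta_0)$ and the norm $\|t\|=\max(|t_1|,|t_2|)$. The prior $\Pi$ is regarded as a measure in $t$ on $\mathbb R^2$, with no mass outside the parameter space. The posterior probability of a set $B$ is then

$$\Pi_n(B)=\frac{\int_B e^{-L_n}\,d\Pi}{\int e^{-L_n}\,d\Pi},\qquad L_n(t)=\sum_{i=1}^n\{\rho(Z_i-t_1-t_2X_i)-\rho(Z_i)\}. \tag{3}$$

The aim is to show that $\Pi_n(\|t\|\ge\Delta)\to0$, both for fixed $\Delta$ and for suitable $\Delta=\Delta_n\to0$.

The main difficulty is to bound $L_n(t)$ from below for all $\|t\|\ge\Delta$ at once. Each term of $L_n$ is a linear function of $t$ plus a nonnegative remainder, so we may discard whichever remainders we like. We keep only those of observations that have a small residual and lie between the true line and the candidate line. A large enough set of such observations can be selected from the signs of $t_1$ and $t_2$ alone. Thus four counts serve for every $t$, however near or far.

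The proof in SRG divides the complement of the neighborhood into eight regions and splits each into a compact part and a tail. The compact part is handled by a covering and fractional moments of the likelihood ratio, and the tail by a strong law that requires moment conditions. Improper priors need a further argument. Sriram and Ramamoorthi (2014) extend the fractional moment method to general models with compact parameter space. Sriram and Ramamoorthi (2018) combine it with coverings of shells to obtain the $\sqrt n$ rate. They allow more general designs, but require a bounded parameter space, a bounded prior density and a quadratic upper bound on expected loss increments. Syring and Martin (2023) avoid coverings when the loss is multiplied by a sufficiently small learning rate, whereas in (3) that rate is fixed at 1.

Another short route to results of this kind is convexity, as in Hjort and Pollard (1993, section 4B) and Miller (2021, theorem 3); see also Brunel (2026) for log-concave priors. In that approach, pointwise convergence of the criterion is upgraded to uniform convergence on compact sets, and a lower bound on a sphere is then extended along rays. Under the assumptions of SRG, $L_n/n$ need not converge and need not have a quadratic expansion. To obtain almost sure rates this way, one would still have to prove a quantitative uniform bound on shrinking spheres. The counting inequality makes that step unnecessary.

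Several of our ingredients are borrowed. The split into a linear term and a nonnegative remainder is a form of the identity of Knight (1998). Bounding such a remainder by counting observations is in the spirit of the small-ball method of Mendelson (2018). The choice of signs underlies the eight regions of SRG, who follow Amewou-Atisso et al. (2003), and lemma 2(c) of SRG uses small residuals to bound the *expected* loss. The observation made here is that these two devices apply directly to the *observed* loss and then give uniformity at no cost. Our treatment of the denominator in theorem 1 is the usual one, going back to Schwartz (1965). The comparison of $t$ with $t/2$ in theorem 2 is a standard device for log-concave densities; related level set estimates appear in Lovász and Vempala (2007).

Section 2 states the assumptions and theorems, and section 3 gives two examples. Section 4 contains the complete proof, and section 5 concludes.

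## 2 Assumptions and Main Results

We keep the numbering of SRG. The assumption on the prior comes in three versions.

**Assumption (1a):** $\Pi$ is proper and gives positive mass to each neighborhood of $t=0$.

**Assumption (1b):** $\Pi$ is improper, yields a proper posterior, and gives positive mass to each neighborhood of $t=0$.

**Assumption (1c):** $\Pi$ is proper and has a Lebesgue density $\pi$ that is continuous and positive near $t=0$.

In (1b), the weakest reading of "proper posterior" is enough: $\int e^{-L_m}d\Pi<\infty$ for some $m$ and at least one value of $(Y_1,\ldots,Y_m)$.

The remaining assumptions say that the covariates are bounded and spread out, and that the residuals have enough mass on each side of zero.

**Assumption 2:** There is an $M$ with $|X_i|\le M$ for all $i$.

**Assumption 3:** There are $\epsilon_0,C,\Delta_0>0$ such that, for both signs $s=\pm1$,

(i) $\displaystyle\liminf_{n\to\infty}\frac1n\,\#\{i\le n: sX_i>\epsilon_0\}>0$;

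(ii) $P(0<sZ_i<\Delta)>C\Delta$ for all $i$ and all $0<\Delta\le\Delta_0$.

Without loss of generality, $M\ge1$ and $\epsilon_0\le1$. SRG also impose moment conditions on the $Z_i$ (their assumption 4) and, for improper priors, a finite Kullback-Leibler divergence (their assumption 5). We use neither.

**Theorem 1.** *Suppose that assumptions 2 and 3 hold, together with (1a) or (1b). Then, for every $\Delta>0$,*

$$\Pi_n(\|t\|\ge\Delta)\to0\quad a.s.\ [P].$$

**Theorem 2.** *Suppose that assumptions (1c), 2 and 3 hold, and let $\Delta_n>0$.*

*(a) There is a constant $C''$ such that, if $n\Delta_n^2\ge C''\log n$ for all large $n$, then*

$$\Pi_n(\|t\|\ge\Delta_n)\to0\quad a.s.\ [P].$$

*In particular, this holds when $\Delta_n$ is a constant multiple of $n^{-\delta}$ with $0<\delta<1/2$.*

*(b) If $n\Delta_n^2\to\infty$, then*

$$\Pi_n(\|t\|\ge\Delta_n)\to0\quad\text{in probability }[P].$$

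Theorem 1 contains theorem 1 of SRG. Theorem 2(a) contains both parts of their corrected theorem 2, and strengthens the second part to almost sure convergence. Theorem 2(b) is the statement for $\Delta_n=M_n/\sqrt n$ with arbitrary $M_n\to\infty$, which was asserted in 2013 and withdrawn in 2017.

## 3 Applications

The location and scale models verified in SRG remain covered. We mention two further cases, taking the conditions on the prior and the covariates as given.

### 3.1 Heavy-Tailed Errors

Let $Z_i=\sigma_ie_i$ with $0<\sigma_i\le\bar\sigma$. Suppose the $e_i$ are i.i.d., with $\tau^{th}$ quantile 0 and a density that is at least $a>0$ on $(-h,h)$. For $\Delta\le h\bar\sigma$,

$$P(0<sZ_i<\Delta)\ge P(0<se_i<\Delta/\bar\sigma)\ge a\Delta/\bar\sigma,$$

so assumption 3(ii) holds with any $C<a/\bar\sigma$. This includes shifted Cauchy errors, which violate assumption 4 of SRG.

### 3.2 Unbounded Error Densities

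Take $\tau=1/2$ and let the $Z_i$ have density $|z|^{-1/2}/4$ on $(-1,1)$. Then $E\{\rho(Z_i-b)-\rho(Z_i)\}=|b|^{3/2}/3$ for $|b|\le1$, so the expected loss has no quadratic upper bound. Assumption 3(ii) holds nevertheless, and theorem 2(b) gives concentration at least at the $\sqrt n$ rate.

## 4 Proofs of the Main Results

By (1), $\rho$ is convex and 1-Lipschitz. Hence, with $K=1+M$ and for every value of the data,

$$L_n\text{ is convex},\qquad L_n(0)=0,\qquad |L_n(t)|\le nK\|t\|. \tag{4}$$

Let $\psi_i=\tau$ if $Z_i>0$ and $\psi_i=\tau-1$ if $Z_i<0$. On $\{Z_i=0\}$, let $\psi_i$ be a constant in $[\tau-1,\tau]$ that makes $E\psi_i=0$; such a constant exists by (2). For given $n$ and $\Delta>0$, the six sums are

$$S_1=\sum_{i=1}^n\psi_i,\qquad S_2=\sum_{i=1}^n\psi_iX_i,$$

$$N_{s,s'}=\#\{i\le n:\ 0<sZ_i<\epsilon_0\Delta/2,\ \ s'X_i>\epsilon_0\},\qquad s,s'=\pm1 .$$

The following lemma is deterministic.

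**Lemma 1.** *For every $t$ with $\|t\|\ge\Delta$,*

$$L_n(t)\ge\Big(\frac{\epsilon_0}{2}\min_{s,s'}N_{s,s'}-|S_1|-|S_2|\Big)\|t\|. \tag{5}$$

*Proof.* Put $b_i=t_1+t_2X_i$ and $D_i=\rho(Z_i-b_i)-\psi_i\cdot(Z_i-b_i)$. Since $\rho(Z_i)=\psi_iZ_i$,

$$L_n(t)=\sum_{i=1}^nD_i-t_1S_1-t_2S_2 .$$

By (1), every $D_i$ is nonnegative. Also by (1), $D_i\ge b_i-Z_i$ if $Z_i>0$, and $D_i\ge Z_i-b_i$ if $Z_i<0$.

Choose the signs so that $st_1=|t_1|$ and $ss't_2=|t_2|$. For each $i$ counted by $N_{s,s'}$,

$$D_i\ \ge\ sb_i-sZ_i\ =\ |t_1|+|t_2|\,s'X_i-sZ_i\ \ge\ \epsilon_0\|t\|-\frac{\epsilon_0\Delta}{2}\ \ge\ \frac{\epsilon_0}{2}\|t\|.$$

Keeping these $D_i$ and dropping the rest gives (5). □

We now use the inequality of Hoeffding (1963): if $T$ is a sum of $n$ independent variables, each bounded by $M$ in absolute value, then $P(|T-ET|\ge x)\le2e^{-x^2/(2nM^2)}$ for $x>0$.

**Proposition 1.** *Under assumptions 2 and 3, there are constants $c,\kappa,n_0>0$ with the following property. For $n\ge n_0$ and $0<\Delta\le\Delta_0$, there is an event $A_n(\Delta)$ of probability at least $1-12e^{-\kappa n\Delta^2}$ on which*

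$$L_n(t)\ge cn\Delta\|t\|\quad\text{for all }\|t\|\ge\Delta. \tag{6}$$

*Proof.* By assumption 3(i), there are $\gamma>0$ and $n_0$ such that, for $n\ge n_0$ and either sign $s'$, at least $\gamma n$ indices $i\le n$ satisfy $s'X_i>\epsilon_0$. Set $c=\gamma C\epsilon_0^2/16$. Assumption 3(ii) gives

$$\frac{\epsilon_0}{2}\,EN_{s,s'}\ge\frac{\epsilon_0}{2}\cdot\gamma n\cdot\frac{C\epsilon_0\Delta}{2}=4cn\Delta,$$

while $ES_1=ES_2=0$. Let $A_n(\Delta)$ be the event that all six sums lie within $cn\Delta$ of their means. On this event, the bracket in (5) is at least $4cn\Delta-3cn\Delta=cn\Delta$. Hoeffding's inequality gives the probability bound with $\kappa=c^2/(2M^2)$. □

Both theorems follow by integrating (6).

**Proof of theorem 1.** There is a $\lambda\ge0$ for which

$$J=\int e^{-\lambda\|t\|}\,d\Pi(t)<\infty .$$

Under (1a), take $\lambda=0$. Under (1b), take $\lambda=mK$, since $e^{-mK\|t\|}\le e^{-L_m(t)}$ by (4).

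We may assume $\Delta\le\Delta_0$. By proposition 1 and the Borel-Cantelli lemma, almost surely $A_n(\Delta)$ occurs for all large $n$. For such $n$, once $cn\Delta\ge\lambda$, (6) gives

$$\int_{\|t\|\ge\Delta}e^{-L_n}\,d\Pi\le J\,e^{-(cn\Delta-\lambda)\Delta}.$$

The integral over $\{\|t\|<\Delta\}$ is also finite, by (4) and $J<\infty$. For the denominator of (3), let $V=\{\|t\|<c\Delta^2/(2K)\}$. By (4),

$$\int e^{-L_n}\,d\Pi\ge e^{-cn\Delta^2/2}\,\Pi(V)>0 .$$

Therefore

$$\Pi_n(\|t\|\ge\Delta)\le\frac{Je^{\lambda\Delta}}{\Pi(V)}\,e^{-cn\Delta^2/2}\to0 . \qquad\square$$

**Proof of theorem 2.** By (1c), we can fix $0<\eta\le\Delta_0$ such that $\pi(t)\le2\pi(t/2)$ for $\|t\|<\eta$. We may assume $\Delta_n\le\eta$, because replacing $\Delta_n$ by $\min(\Delta_n,\eta)$ preserves the hypotheses of both parts and can only enlarge the set in question.

Let $n\ge n_0$, suppose that $A_n(\Delta_n)$ occurs, and let $\Delta_n\le\|t\|<\eta$. By (4), $L_n(t/2)\le L_n(t)/2$. Hence, by (6),

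$$L_n(t)-L_n(t/2)\ge\tfrac12L_n(t)\ge\tfrac12cn\Delta_n^2 .$$

The posterior density $g_n\propto e^{-L_n}\pi$ thus satisfies

$$g_n(t)\le2e^{-cn\Delta_n^2/2}\,g_n(t/2).$$

Integrate over these $t$ and use $\int_{\mathbb R^2}g_n(t/2)\,dt=4$. On $A_n(\Delta_n)$ we obtain

$$\Pi_n(\|t\|\ge\Delta_n)\le8e^{-cn\Delta_n^2/2}+\Pi_n(\|t\|\ge\eta). \tag{7}$$

Since (1c) implies (1a), theorem 1 shows that the right side of (7) tends to 0 almost surely whenever $n\Delta_n^2\to\infty$. In that case also $P(A_n(\Delta_n))\to1$, which proves (b).

For (a), take $C''=2/\kappa$. Then $A_n(\Delta_n)$ fails with probability at most $12n^{-2}$ for large $n$. By the Borel-Cantelli lemma, almost surely (7) holds for all large $n$. □

**Remark 1.** *Propriety of the prior entered the last proof only through theorem 1 and the existence of the posterior. Theorem 2 therefore also holds for priors that satisfy (1b) and have a density that is continuous and positive near 0. The flat prior is an example.*

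**Remark 2.** *The extension to $p$ covariates described in remark 1 of SRG changes only the constants. Suppose $|X_{ij}|\le M$, and replace assumption 3(i) by the requirement that, for every sign pattern $(s_1,\ldots,s_p)$, the indices $i$ with $s_jX_{ij}>\epsilon_0$ for all $j$ have positive lower density. There are then $p+1$ score sums and $2^{p+1}$ counts. In lemma 1, choose $st_1=|t_1|$ and $ss_jt_{j+1}=|t_{j+1}|$ for each $j$. The proofs go through with $K=1+pM$ and $c=\gamma C\epsilon_0^2/(4(p+3))$. The factor 12 becomes $2(2^{p+1}+p+1)$, and the factor 8 in (7) becomes $2^{p+2}$.*

## 5 Conclusion

Concentration of the ALD posterior comes down to comparing two quantities. A candidate line at distance at least $\Delta$ from the true one is penalized by a set of observations whose size is at least of order $n\Delta$, while the score can favor it only by an amount of order $\sqrt n$. Both effects scale with $\|t\|$, so the penalty prevails throughout the region once $\sqrt n\,\Delta$ is large. Lemma 1 makes this comparison precise, and both main theorems of SRG follow from it under fewer assumptions. As in those theorems, the ALD scale is fixed at 1. We have not considered the separate extension to a prior on the scale that SRG outline in their section 6.
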